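# On the supremum in fractional programming with convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fractional programs over a possibly unbounded region $X$ defined by any number of convex polynomial inequalities. A sequence of linear programs gives the exact orders of growth of suitable coordinates on $X$, together with a weighted recession cone. Suppose that $X$ has interior points and that the denominator is affine with a positive lower bound. Then a ratio with an arbitrary polynomial numerator is bounded if and only if the numerator has weighted degree at most one, and in that case an unattained supremum is a maximum over a compact section of the cone. For rational data of fixed degree this test takes polynomial time.

For such data we also consider a concave numerator and a convex denominator, both with a known positive lower bound on $X\neq\emptyset$. We decide whether the supremum is finite and, if so, find a solution with relative error $\varepsilon$, in time polynomial in the input length and in $\log(1/\varepsilon)$. Neither attainment nor a bound on the solutions is assumed. The output is written with binary exponents. It violates the constraints by at most $\varepsilon$, and it is feasible if a Slater margin is given. For a product of two such numerators the time is polynomial in $1/\varepsilon$.

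*Keywords:* Fractional Programming, Recession Cone, Convex Polynomials, Computational Complexity

*2020 Mathematics Subject Classification.* Primary 90C32; Secondary 90C25, 90C60.

## 1 Introduction

For a fractional program with an unbounded feasible region, one would like to know from the data whether the supremum is finite and how large it is. Cambini, Carosi and Martein [3] studied this question for a quadratic function divided by an affine one, the numerator being semidefinite or a product of two affine functions (see also Lara [7]). They found that the limits of $x/\|x\|$ are not enough, and they added the limits of certain components of $x/\sqrt{\|x\|}$. Their conditions involve all unbounded feasible sequences, so they do not give a finite test. Moreover, two scales no longer suffice when the numerator has higher degree.

We consider regions defined by convex polynomial inequalities. A convex polynomial which is bounded below on such a region attains its minimum [2], [8], and boundedness of convex quadratically constrained programs can be tested by linear programming [4]. The obstacle to computing the value is that every feasible point may have doubly exponential norm [6], so that the ellipsoid method does not give polynomial time directly. Pataki and Touzov [11] analyze this phenomenon in semidefinite programming. Slot, Steurer and Wiedmer [13] proved that it does not arise when a convex polynomial is minimized over a polyhedron, and they obtained a polynomial algorithm for that case.

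We show that all the scales of a convex polynomial region can be computed by linear programming, with constants of polynomial bit length (Section 2). This gives a necessary and sufficient condition for the boundedness of a ratio with any polynomial numerator, provided that the region has interior points, and a formula for the unattained supremum of a bounded ratio (Section 3). It also removes the obstacle just described. For data of fixed degree, we obtain polynomial algorithms for the approximate solution of positive concave–convex fractional programs and of convex polynomial programs, and a fully polynomial approximation scheme for the product problem of [3] with positive factors (Section 4). Unlike [13], we allow nonlinear constraints, but we measure the error in relative terms and write the output with binary exponents. Convexity of the constraints and nonemptiness of the region are assumed, not tested, and the algorithms do not decide attainment.

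Some ingredients have precedents. Lemma 2.1 is a quantitative version at infinity of the normal form of Schulz [12], and for fixed degree it sharpens the growth estimate of [13]. The elimination in Lemma 2.2 is classical [1], [2], [4]. Iterated square roots occur in the error bounds of [14], weighted degrees are used to measure growth on special semialgebraic sets in [9], and short descriptions of huge solutions go back to [6].

Throughout, all polynomials have degree at most a fixed $D\ge2$, and $\|\cdot\|$ is the maximum norm. For rational data, $L$ is the input length. A constant is *moderate* if it depends only on the data and, for rational data, is at most $2^{P(L)}$, where the polynomial $P$ depends only on $D$. An algorithm can therefore use an upper bound for it. The letter $M\ge1$ denotes a moderate constant which may change from line to line. Statements that do not concern running time hold for real data.

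## 2 Orders of growth on a convex polynomial region

Let
$$X=\{x\in\mathbb R^n: g_i(x)\le0,\ i\in I\},\qquad \ell(x)=b^Tx+b_0,$$
where $I$ is finite and the $g_i$ are convex polynomials on $\mathbb R^n$. We suppose that $\ell$ has a positive lower bound on $X$. After scaling, we may assume that $1-\ell$ is one of the $g_i$. For $t\ge1$ we set $X_t=\{x\in X:\ell(x)\le t\}$.

We begin with a single constraint.

**Lemma 2.1** *Let $g$ be a convex polynomial. Write $g=h-s+g(0)$ with $s(x)=-\nabla g(0)^Tx$, so that $h\ge0$ and $h(0)=0$. There are linearly independent linear forms $u_j$, even integers $m_j\in[2,D]$ and a convex polynomial $H$ such that:*

*i) $h=H(u_1,u_2,\dots)$, and every monomial $u^\alpha$ of $H$ satisfies $\sum_j\alpha_j/m_j\le1$;*

*ii) $|u_j(x)|^{m_j}\le M(1+h(x))$ for all $x$ and $j$.*

*For rational $g$, these objects can be computed in polynomial time.*

**Proof.** We use two standard facts. A finite convex function which is bounded above on a line is constant on every parallel line. The coefficients of a polynomial of degree at most $D$ are bounded by its maximum modulus on the unit cube times a constant depending only on $D$.

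For $1\le k\le D$, let $E_k$ be the set of all $v$ such that $\tau\mapsto h(\tau v)$ has degree at most $k$. It is a subspace, because
$$0\le h(\tau(v+v'))\le\tfrac12h(2\tau v)+\tfrac12h(2\tau v').$$
The function $h$ vanishes on $E_1$, so it is constant along $E_1$.

For $k\ge2$, let $h^{(k)}$ be the homogeneous part of degree $k$ of $h|_{E_k}$. It is the limit of $\tau^{-k}h(\tau\,\cdot)$ on $E_k$, hence convex, and its zero set is $E_{k-1}$. By the first fact and Euler's identity, $E_{k-1}$ is the kernel of the linear map $v\mapsto\partial_vh^{(k)}$ on $E_k$. Starting from $E_D=\mathbb R^n$, we thus obtain all these subspaces from $D-1$ linear systems.

Choose a basis $\{v_j\}$ adapted to $E_1\subset\dots\subset E_D$. For $v_j\notin E_1$, let $u_j$ be the corresponding coordinate and let $m_j$ be the degree of $h(\tau v_j)$, which is even. Then $h=H(u)$ with $H$ convex, and Jensen's inequality gives
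$$h(x)\le M\Big(1+\sum_j|u_j(x)|^{m_j}\Big).\tag{2.1}$$

i) By (2.1), the polynomials $T^{-1}H(T^{1/m_1}y_1,T^{1/m_2}y_2,\dots)$, $T\ge1$, are uniformly bounded on the unit cube. Hence their coefficients are bounded, which gives the assertion.

ii) Suppose first that $x\in E_k$ and $h(x)\le T$, with $T\ge1$. If $z\in E_k$ has coordinates of modulus at most $T^{1/k}$ and $0\le\tau\le1/2$, then
$$0\le h(z+\tau x)\le\tfrac12h(2z)+\tfrac12h(2\tau x)\le MT.$$
The second fact, applied in $\tau$, gives $|\partial_xh(z)|\le MT$. Applied in $z$, it shows that the coefficients of $\partial_xh^{(k)}$ have modulus at most $MT/T^{(k-1)/k}=MT^{1/k}$. These coefficients are linear forms in $x\in E_k$ with common kernel $E_{k-1}$. By Cramer's rule, $|u_j(x)|\le MT^{1/k}$ whenever $m_j=k$.

Now let $x$ be arbitrary and $T=1+h(x)$. Assume that ii) holds for all $m_j>k$. Write $x=x'+x''$ with $x''=\sum_{m_j>k}u_j(x)v_j$. Then $x'\in E_k$, and by (2.1)
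$$h(x'/2)\le\tfrac12h(x)+\tfrac12h(-x'')\le MT.$$
The previous paragraph gives ii) for $m_j=k$. The induction has fewer than $D$ steps, so the constants remain moderate. ■

Part i) has the following consequence. If $T,A\ge1$, $0\le\eta\le1$, and $|u_j(x)|\le AT^{1/m_j}$, $|u_j(v)|\le\eta T^{1/m_j}$ for all $j$, then
$$|h(x+v)-h(x)|\le MA^D\eta T.\tag{2.2}$$

Apply Lemma 2.1 to each $g_i$, obtaining $h_i,s_i,u_{ij},m_{ij},H_i$. We first remove the directions in which one can move at no cost in the denominator. For $J\subset I$ let
$$K(J)=\{v: b^Tv=0,\ \ s_i(v)\ge0,\ \ u_{ij}(v)=0\ \text{ for all } i\in J \text{ and all } j\}.$$
Start with $J=I$. In each round, delete from $J$ every $i$ such that $s_i$ is not identically zero on $K(J)$. Let $I'$ be the set at which the process stops. The constraint $1-\ell$ is never deleted, so $V=K(I')$ is the common kernel of the forms $s_i,u_{ij}$ with $i\in I'$.

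**Lemma 2.2** *i) For every $x$ there is $v\in V$ such that $g_i(x+v)\le0$ for all $i\notin I'$. Hence $X+V=\{x:g_i(x)\le0,\ i\in I'\}$.*

*ii) Let $p$ be a polynomial which is bounded on each $X_t$. Suppose that $X$ has interior points, or that $X\ne\emptyset$ and $p$ is affine. Then $p$ is constant along $V$.*

**Proof.** For a round which replaces $J$ by $J'$, choose $v\in K(J)$ with $s_i(v)\ge1$ for $i\in J\setminus J'$. Then $v\in V$, and for $\tau\ge0$
$$g_i(x+\tau v)\le g_i(x)-\tau\quad(i\in J\setminus J'),\qquad g_i(x+\tau v)=g_i(x)\quad(i\in J').\tag{2.3}$$

i) Use (2.3) for the rounds in reverse order.

ii) Let $X^J_t$ be defined by $\ell\le t$ and the constraints in $J$. Suppose that $p$ is bounded on each $X^J_t$. For $x\in X$, the polynomial $p(x+\tau v)$ is bounded for $\tau\ge0$, hence constant. Thus $\partial_vp$ vanishes on $X$, and under either hypothesis it vanishes identically. By (2.3), $p$ is then bounded on each $X^{J'}_t$. By induction, $p$ is bounded on each $X_t+V$, and the same argument applies to every $v\in V$. ■

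For an objective which is constant along $V$, we may therefore keep only the constraints in $I'$ and restrict the problem to a complement of $V$. This does not change the set of values of the objective. The resulting system is *reduced*, which means that $K(I)=\{0\}$. For the rest of this section the system is reduced.

We now assign a *level* $e_i\in[0,1]$ to each constraint. An index is called open until it receives its level, and closed afterwards. Initially all indices are open and $\gamma_1=1$. Step $k$ has three parts.

1. Let $C_k$ be the cone defined by $s_i(v)\ge0$, $u_{ij}(v)=0$ for open $i$, and by $u_{ij}(v)=0$ for closed $i$ with $e_i/m_{ij}<\gamma_k$.
2. Set $e_i=\gamma_k$ for every open $i$ such that $s_i$ is not identically zero on $C_k$. Choose $d^k\in C_k$ with $s_i(d^k)\ge1$ for all these $i$.
3. Let $\gamma_{k+1}$ be the largest of the numbers $e_i/m_{ij}<\gamma_k$ with $i$ closed. If there is none, set $r=k$ and $\gamma_{r+1}=0$, give level $0$ to the open indices, and stop.

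There are at most $1+n|I|$ steps, and all the linear programs use only the forms $s_i,u_{ij}$. Hence the procedure takes polynomial time. Neither $V$ nor the levels depend on the constant terms of the $g_i$.

We say that $s_i$ has level $e_i$ and that $u_{ij}$ has level $e_i/m_{ij}$. Each of these levels is one of the $\gamma_k$. A positive level is the reciprocal of a product of at most $|I|$ of the $m_{ij}$. Consequently all levels are multiples of $1/N$, where $N=(D!)^{|I|}$, and they lie in $\{1,\frac12\}\cup[0,\frac14]$. By construction,
$$C_k=\{v: s_i(v)\ge0\ \ (e_i\le\gamma_k),\quad u_{ij}(v)=0\ \ (e_i/m_{ij}<\gamma_k)\},\tag{2.4}$$
and *every form of level less than $\gamma_k$ vanishes on $C_k$*.

Since the system is reduced, the forms span the dual space. Gaussian elimination gives coordinates $x_1,\dots,x_n$ and *weights* $w_1,\dots,w_n$ such that, for every $\gamma$, the coordinates of weight at most $\gamma$ are a basis of the span of the forms of level at most $\gamma$. We use these coordinates from now on. We write $t^wy=(t^{w_1}y_1,\dots,t^{w_n}y_n)$, and we give the monomial $x^\alpha$ the weighted degree $\sum_j\alpha_jw_j$.

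By Lemma 2.1 i), $g_i$ has weighted degree at most $e_i$. In particular, constraints of level $0$ involve only coordinates of weight $0$. Let $\hat g_i$ be the part of $g_i$ of weighted degree exactly $e_i$. Then, for $t\ge1$,
$$\text{the coefficients of }\ t^{-e_i}g_i(t^wy)-\hat g_i(y)\ \text{ have modulus at most } Mt^{-1/N}.\tag{2.5}$$

The next two lemmas show that the weights are upper bounds for the growth, and that there is room to move on each of these scales.

**Lemma 2.3** *There is a moderate constant $R\ge1$ such that $\|t^{-w}x\|\le R$ for all $t\ge1$ and $x\in X_t$.*

**Proof.** From $g_i(x)\le0$ and Lemma 2.1 we get
$$s_i(x)\ge-M,\qquad |u_{ij}(x)|\le M(1+|s_i(x)|)^{1/m_{ij}}.\tag{2.6}$$
Let $\Phi_k$ be the largest modulus at $x$ of a form of level at most $\gamma_k$. By Farkas' lemma and Cramer's rule, if a form vanishes on one of our cones, its modulus at $x$ is at most $M$ times the largest violation at $x$ of the relations defining that cone.

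The cone $\{v:b^Tv\le0,\ s_i(v)\ge0,\ u_{ij}(v)=0\text{ for all }i,j\}$ equals $K(I)=\{0\}$. Hence $\Phi_1\le M(t+\sqrt{\Phi_1})$, and so $\Phi_1\le R_1t$ with $R_1\ge1$ moderate.

Assume that $\Phi_l\le R_kt^{\gamma_l}$ for $l\le k$. The forms of level at most $\gamma_{k+1}$ vanish on $C_k$, so (2.4) and (2.6) give
$$\Phi_{k+1}\le M\big(1+\max\{|u_{ij}(x)|:e_i/m_{ij}\le\gamma_{k+1}\}\big).$$
Consider a term of this maximum. If $e_i\le\gamma_{k+1}$, it is at most $M(1+\sqrt{\Phi_{k+1}})$. Otherwise $|s_i(x)|\le R_kt^{e_i}$, and the term is at most $MR_kt^{\gamma_{k+1}}$. Therefore
$$\Phi_{k+1}\le M\big(R_kt^{\gamma_{k+1}}+\sqrt{\Phi_{k+1}}\big),$$
with $M$ independent of $k$. We may take $R_{k+1}=3M^2R_k$. Since $r$ is polynomially bounded, $R_{r+1}$ is moderate. Finally, each coordinate is a combination, with moderate coefficients, of forms whose level does not exceed its weight. ■

**Lemma 2.4** *For every $A\ge1$ there are $\sigma\in(0,1)$ and vectors $z(t)$, $t\ge1$, with the following properties.*

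*i) $\|t^{-w}z(t)\|\le1$, $|b^Tz(t)|\le t$, and the coordinates of weight $0$ of $z(t)$ vanish.*

*ii) If $\|t^{-w}x\|\le A$, $0\le\eta\le1$ and $e_i>0$, then*
$$g_i(x+\eta z(t))\le g_i(x)-\sigma\eta t^{e_i}.$$

*If $A$ is moderate, so is $1/\sigma$.*

**Proof.** Take $z(t)=\sum_{k=1}^r\theta^kt^{\gamma_k}d^k$, with $0<\theta\le1/2$. A form $\varphi$ of level $\gamma_l$ vanishes at $d^k$ for $k<l$. Hence $|\varphi(z(t))|\le M\theta^lt^{\gamma_l}$, and $\varphi(z(t))=0$ if $\gamma_l=0$. This gives i) as soon as $M\theta\le1$.

If $e_i=\gamma_k>0$, the same observation gives
$$s_i(z(t))\ge(\theta^k-M\theta^{k+1})t^{e_i},\qquad |u_{ij}(z(t))|\le M\theta^{k+1}t^{e_i/m_{ij}}.$$
Also $|u_{ij}(x)|\le MAt^{e_i/m_{ij}}$. By (2.2) with $T=t^{e_i}$,
$$g_i(x+\eta z(t))-g_i(x)\le-\eta\theta^k(1-MA^D\theta)t^{e_i}.$$
Choose $\theta=1/(2MA^D)$ and $\sigma=\theta^r/2$. ■

## 3 On the supremum of a polynomial fractional problem

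Let $X\ne\emptyset$, let $p\not\equiv0$ be any polynomial, and consider
$$\sup_{x\in X}\Big[f(x)=\frac{p(x)}{\ell(x)}\Big].\tag{3.1}$$
The usual recession cone divides all coordinates by the same factor, and so it loses those which grow slowly. We divide each coordinate by its own order of growth.

**Definition 3.1** *The weighted recession cone $\hat X$ of a reduced system is the set of limits of sequences $t_\nu^{-w}x^\nu$, with $x^\nu\in X$ and $t_\nu\to+\infty$.*

This set is invariant under the maps $y\mapsto\lambda^wy$, $\lambda>0$. Let $\hat\ell$ be the part of $\ell$ of weighted degree $1$, and set $\hat X_1=\{y\in\hat X:\hat\ell(y)\le1\}$.

**Theorem 3.1** *Suppose that the system is reduced and $X\ne\emptyset$.*

*i) $\hat X=\{y:\hat g_i(y)\le0,\ i\in I\}$. For every $y\in\hat X$ there is a curve $x(t)$, feasible for large $t$, such that $t^{-w}x(t)\to y$.*

*ii) $\hat X_1$ is compact and convex. If $X$ has interior points, so does $\hat X_1$.*

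**Proof.** i) By (2.5), the $\hat g_i$ are convex and are nonpositive on $\hat X$. Conversely, let $\hat g_i(y)\le0$ for all $i$. Apply Lemma 2.4 with $A\ge\|y\|$ and set
$$x(t)=t^wy+t^{-1/(2N)}z(t).$$
The constraints of level $0$ hold at $x(t)$. For the others,
$$t^{-e_i}g_i(x(t))\le O(t^{-1/N})-\sigma t^{-1/(2N)},$$
which is negative for large $t$. Clearly $t^{-w}x(t)\to y$.

ii) If $y\in\hat X$ and $\hat\ell(y)<1$, then $x(t)\in X_t$ for large $t$, so $\|y\|\le R$. Such points are dense in $\hat X_1$, because $\hat\ell(\lambda^wy)=\lambda\hat\ell(y)$. Hence the closed convex set $\hat X_1$ is compact.

Let $x^0$ be interior to $X$. Apply Lemma 2.4 with $A\ge\|x^0\|$, and let $y^*$ be a cluster point of $t^{-w}(x^0+z(t))$ as $t\to+\infty$. Then $\hat g_i(y^*)\le-\sigma$ whenever $e_i>0$. The constraints of level $0$ hold near $y^*$, because $y^*$ and $x^0$ have the same coordinates of weight $0$. Thus $y^*$ is interior to $\hat X$, and $\lambda^wy^*$ is interior to $\hat X_1$ for small $\lambda$. ■

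If $p$ is not constant along $V$, we define its weighted degree to be $\omega=+\infty$. Otherwise we pass to the reduced system, denote by $\omega$ the weighted degree of $p$, and denote by $p_{[\gamma]}$ its part of weighted degree $\gamma$.

**Theorem 3.2** *In Problem (3.1), suppose that $X$ has interior points.*

*i) If $\omega<+\infty$, then*
$$\lim_{t\to+\infty}t^{-\omega}\max_{x\in X_t}|p(x)|=\max_{y\in\hat X_1}|p_{[\omega]}(y)|>0.$$

*ii) $f$ is bounded on $X$ if and only if $\omega\le1$. In particular, if $f$ is bounded below, its supremum is finite if and only if $\omega\le1$.*

*iii) If $\omega\le1$ and the supremum is not attained, then*
$$\sup_{x\in X}f(x)=\max\{p_{[1]}(y):y\in\hat X,\ \hat\ell(y)=1\}.$$

*iv) For rational data, $\omega$ and the inequalities defining $\hat X$ can be computed in polynomial time.*

**Proof.** i) The polynomials $t^{-\omega}p(t^wy)$ converge to $p_{[\omega]}(y)$ uniformly on bounded sets. By Lemma 2.3 the sets $t^{-w}X_t$ are uniformly bounded, and their cluster points lie in $\hat X_1$. This bounds the upper limit. The curves of Theorem 3.1, taken for the dense set of points with $\hat\ell(y)<1$, give the matching bound for the lower limit. The maximum is positive because a nonzero polynomial cannot vanish on a set with interior points.

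ii) If $\omega\le1$, Lemma 2.3 with $t=\ell(x)$ gives $|p(x)|\le M\ell(x)$. Conversely, if $f$ is bounded, then $\sup_{X_t}|p|=O(t)$. Lemma 2.2 gives $\omega<+\infty$, and i) gives $\omega\le1$.

iii) Let $x^\nu$ be a maximizing sequence of the reduced problem. The sets $X_t$ are compact and the supremum is not attained, so $t_\nu=\ell(x^\nu)\to+\infty$. A subsequence of $t_\nu^{-w}x^\nu$ converges to some $y\in\hat X$ with $\hat\ell(y)=1$, and along it $f(x^\nu)\to p_{[1]}(y)$. Conversely, for every such $y$, the function $f$ tends to $p_{[1]}(y)$ along the curve of Theorem 3.1.

iv) The constructions of Section 2 take polynomial time. Since the degree is fixed, so does rewriting $p$ and the $g_i$ in the new coordinates. ■

In the following example the scales $t$ and $\sqrt t$ give no information about the numerator.

**Example 3.1** *Let $\ell(x)=x_1$ and*
$$X=\{x\in\mathbb R^5: x_1\ge1+x_2^4+x_3^2,\ \ x_2+x_3\ge x_4^2,\ \ x_2-x_3\ge x_5^6\}.$$
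*The weights are $(1,\frac14,\frac14,\frac18,\frac1{24})$. The first constraint alone would give $x_3$ the weight $\frac12$, but the other two lower it. We obtain*
$$\hat X=\{y:y_1\ge y_2^4,\ \ y_2+y_3\ge y_4^2,\ \ y_2-y_3\ge y_5^6\}.$$
*For $p=x_3^2x_4^4$ we have $\omega=1$, and the maximum in iii) equals $4$. Since $p\le4x_2^4<4x_1$ on $X$, the supremum is $4$ and is not attained. For $p=x_3^2x_4^4x_5^2$ we have $\omega=13/12$, and the supremum is $+\infty$.*

**Remark 3.1** *The boundedness test also covers a convex polynomial denominator $q\ge1$: add a variable $\beta\ge q(x)$ and take $\ell=\beta$. On the other hand, unless P = NP, no polynomial test decides finiteness of the supremum for all numerators of arbitrary sign. Indeed, $x^TQx/(1+\sum_jx_j)$ is bounded above on $\mathbb R^n_+$ exactly when $-Q$ is copositive, which is coNP-complete to decide [10].*

The coordinates of weights $1$ and $\frac12$ play the role of the two asymptotic directions of [3]. The rate $t^{-1/N}$ in (2.5) can be extremely slow, but these coordinates obey a rate which depends only on $D$. Let $\pi$ be the map which sets to zero the coordinates with weight in $(0,\frac12)$, and let $\kappa=\min\{1/4,\,1/D!\}$.

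**Lemma 3.1** *Suppose that the system is reduced. If $x\in X_t$ and $y=t^{-w}x$, then $\hat g_i(\pi y)\le Mt^{-\kappa}$ whenever $e_i>0$.*

**Proof.** For a form $\varphi$ of level $\gamma$, let $\hat\varphi$ be its part of weight $\gamma$. If $0<\gamma<\frac12$, then $\hat\varphi(\pi y)=0$. If $\gamma\in\{\frac12,1\}$, all smaller weights are at most $\gamma-\frac14$, so Lemma 2.3 gives
$$|\hat\varphi(\pi y)-t^{-\gamma}\varphi(x)|\le Mt^{-1/4}.\tag{3.2}$$
Let $\hat H_i$ be the sum of the terms of $H_i$ with $\sum_j\alpha_j/m_{ij}=1$. It is a limit of rescalings of $H_i$, hence convex. For $e_i>0$ we have $\hat g_i=\hat H_i(\hat u_{i1},\hat u_{i2},\dots)-\hat s_i$.

If $0<e_i<\frac12$, then $\hat g_i(\pi y)=0$. If $e_i=\frac12$, then $\hat g_i(\pi y)=-\hat s_i(\pi y)\le Mt^{-1/4}$, by (2.6) and (3.2).

Let $e_i=1$. Put $\zeta_j=t^{-1/m_{ij}}u_{ij}(x)$ and write $\zeta=(\zeta',\zeta'')$, where $\zeta'$ collects the entries with $m_{ij}=2$. The equation $k/2+1/m=1$ has no integer solution with $m>2$, so no term of $\hat H_i$ has degree one in $\zeta''$. By convexity,
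$$\hat H_i(\zeta',0)\le\hat H_i(\zeta)\le t^{-1}h_i(x)+Mt^{-1/D!}.$$
Together with (3.2), this yields
$$\hat g_i(\pi y)\le t^{-1}(h_i(x)-s_i(x))+Mt^{-\kappa}\le Mt^{-\kappa}.\qquad■$$

## 4 On computing the supremum of a product of concave functions over a convex one

All data are now rational. Consider
$$S=\sup_{x\in X}\frac{p_1(x)p_2(x)}{q(x)},\tag{4.1}$$
where $X\ne\emptyset$ is defined by convex polynomial inequalities $g_i\le0$, the polynomials $p_1,p_2$ are concave, and the polynomial $q$ is convex. The input includes a number $\delta>0$ such that $p_1,p_2,q\ge\delta$ on $X$. For constant $p_2$ this is a concave–convex fractional program. For affine $p_1,p_2,q$ it is the product problem of [3] with positive factors.

Scale the functions so that $p_1,p_2\ge2$ and $q\ge1$ on $X$. Introduce variables with $1\le\alpha_j\le p_j(x)$, $\beta\ge1$ and $\beta\ge q(x)$, and maximize $\alpha_1\alpha_2/\beta$. After renaming, the problem becomes
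$$S=\sup_{x\in X}\Big[f(x)=\frac{a(x)c(x)}{\ell(x)}\Big],\tag{4.2}$$
where $a,c,\ell$ are affine and $1-a$, $1-c$, $1-\ell$ are among the $g_i$. If $p_2$ is constant, we absorb it into $p_1$, take $c\equiv1$ and omit its constraint.

If $S$ is finite, then $a$ and $c$ are bounded on each $X_t$, so they are constant along $V$ by Lemma 2.2. We check this condition first. When it holds, (2.3) shows that the constraints $1-a$ and $1-c$ are not deleted, and we pass to the reduced system. Let $e'$ and $e''$ be their levels, with $e''=0$ if $c\equiv1$. Set $\omega=e'+e''$ and $t_0=\min_X\ell$. In this section Lemma 2.4 is used with $A=R$.

**Lemma 4.1** *For the reduced Problem (4.2),*
$$f(x)\le M\ell(x)^{\omega-1}\quad(x\in X),\qquad S\ge t^{\omega-1}/M\quad(t\ge t_0).\tag{4.3}$$
*Hence $S$ is finite if and only if $\omega\le1$. Moreover, $\log_2t_0\le M$.*

**Proof.** The first inequality follows from Lemma 2.3. Let $x^0\in X_{t_0}$ and $t\ge t_0$. By Lemma 2.4 the point $x^0+z(t)$ is feasible, and at this point $\ell\le2t$, $a\ge\sigma t^{e'}$ and $c\ge\sigma t^{e''}$. This proves the second inequality.

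Let $y^0$ be obtained from $x^0$ by setting to zero the coordinates of positive weight. It satisfies the constraints of level $0$, and $\|y^0\|\le R$, so $g_i(y^0)\le M$ for all $i$. For $t=(M/\sigma)^N$ the point $y^0+z(t)$ is feasible. Thus $t_0\le M+(M/\sigma)^N$, and $N$ is moderate. ■

For the next two lemmas we assume that a *Slater margin* is given. This is a rational $\mu>0$ such that some point $x^\circ$, which need not be known, satisfies $g_i(x^\circ)\le-\mu$ for all $i$. We also fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. The bit lengths of $\mu$ and $\varepsilon$ are counted in $L$.

For an integer $k\ge0$ written in binary, let $\Lambda_k$ be the diagonal matrix with entries $2^{\lfloor kw_j\rfloor}$.

**Lemma 4.2** *Let $k$ and $1/\xi\ge1$ be moderate. Let $\psi_1,\psi_2$ be affine functions with moderate coefficients, which can be evaluated to any accuracy in polynomial time. There is a polynomial time test which either*

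*i) succeeds, returning a rational $y$ with $\Lambda_ky\in X$ and $\psi_1(y),\psi_2(y)<0$; or*

*ii) fails, in which case no $x\in X_{2^k}$ satisfies $\psi_l(\Lambda_k^{-1}x)\le-\xi$ for both $l=1,2$.*

**Proof.** Put $t=2^k$. We first show that, for $x\in X_t$ and $0<\eta\le1$, there is $x'$ with
$$\|t^{-w}(x'-x)\|\le\eta,\qquad g_i(x')\le-\eta t^{e_i}/M\quad(i\in I).\tag{4.4}$$
Let $v$ agree with $x^\circ-x$ in the coordinates of weight $0$ and vanish in the others. By Lemma 2.3, $\|v\|\le2R$ and $\|t^{-w}(x+\tau v)\|\le R$ for $0\le\tau\le1$. If $e_i=0$, convexity gives $g_i(x+\tau v)\le-\tau\mu$. If $e_i>0$, (2.5) gives $g_i(x+\tau v)\le M_1\tau t^{e_i}$, with a moderate $M_1\ge R$. By Lemma 2.4, (4.4) holds for
$$x'=x+\tau v+\tfrac{\eta}{2}z(t),\qquad \tau=\frac{\eta\sigma}{4M_1}.$$

Now set
$$G_i(y)=2^{-\lfloor ke_i\rfloor}g_i(\Lambda_ky),\qquad F=\max\{\psi_1,\ \psi_2,\ G_i\ (i\in I)\}.$$
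Each coefficient of $G_i$ is the corresponding coefficient of $g_i$ times a power of $2$ whose exponent is a nonpositive integer of polynomial bit length. Dropping the terms with very negative exponents, we can evaluate $F$ to any accuracy in polynomial time. The function $F$ is convex, and it has a moderate Lipschitz constant within distance $1$ of the cube $\|y\|\le2R+2$.

Suppose that a point $x$ as in ii) exists. Apply (4.4) with $\eta=\xi/M$, where $M$ is large enough that the $\psi_l$ change by at most $\xi/2$. Then $\Lambda_k^{-1}x'$ lies in the cube and $F(\Lambda_k^{-1}x')\le-\xi'$, for a known $\xi'>0$ with $1/\xi'$ moderate.

The ellipsoid method minimizes a convex function with these properties over the cube, within any given error, in time polynomial in $L$ and the bit length of the error [5, Theorem 4.3.13]. Compute a minimizer $y$ within $\xi'/4$, and evaluate $F(y)$ within $\xi'/4$. Declare success if the computed value is at most $-\xi'/2$. Success implies $F(y)<0$, and success is certain if a point as in ii) exists. ■

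Exponentially many values of $k$ could be relevant. We show that two of them are enough.

**Lemma 4.3** *Let $\omega\le1$. One can compute in polynomial time two moderate integers $k_1,k_2\ge0$ such that, for $k=k_1$ or $k=k_2$, there is $x^*\in X$ with*
$$2^k/M\le\ell(x^*)\le2^k,\qquad f(x^*)\ge(1-\varepsilon)S.$$

**Proof.** We first locate $t_0$. Apply Lemma 4.2 with $\psi_1=\psi_2=2^{-k}\ell(\Lambda_ky)-1$ and $\xi=1/2$. Success implies $t_0<2^k$, and failure implies $t_0>2^{k-1}$. The test fails for $k=0$, and by Lemma 4.1 it succeeds for a known moderate $k$. Bisection finds $k_0$ such that the test succeeds at $k_0$ and fails at $k_0-1$. Then $2^{k_0-2}<t_0<2^{k_0}$.

Choose $x\in X$ with $f(x)\ge(1-\varepsilon/2)S$, and put $t=\ell(x)$. Let $B$ be a sufficiently large moderate constant. If $t\le Bt_0$, we take $x^*=x$ and $k_1=k_0+\lceil\log_2B\rceil$.

If $\omega<1$, then $\omega\le3/4$, since the levels lie in $\{1,\frac12\}\cup[0,\frac14]$. By (4.3), $(t/t_0)^{1/4}\le M$. So the case $t\le Bt_0$ always occurs.

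There remains the case $\omega=1$ and $t>B$. Here $e',e''\in\{0,\frac12,1\}$ and $S\ge1/M$. We move $x$ to a prescribed scale $T=2^K$. Set
$$y=t^{-w}x,\qquad\eta=M_2(t^{-\kappa}+T^{-1/N}),\qquad x^*=T^w\pi y+\eta z(T).$$
The constraints of level $0$ have the same values at $x^*$ as at $x$. By Lemma 3.1, (2.5) and Lemma 2.4, the other constraints hold at $x^*$ for a suitable moderate $M_2$, provided that $\eta\le1$.

By (3.2) and Lemma 2.4 i), the triples
$$\big(t^{-e'}a(x),\ t^{-e''}c(x),\ 1\big)\quad\text{and}\quad\big(T^{-e'}a(x^*),\ T^{-e''}c(x^*),\ T^{-1}\ell(x^*)\big)$$
differ by at most $M\eta$. Note that a factor of level $0$ does not change at all. The entries are moderate and $e'+e''=1$. Hence, if $\eta\le\varepsilon/M_3$ with a suitable moderate $M_3$, then
$$T/2\le\ell(x^*)\le2T,\qquad |f(x^*)-f(x)|\le\varepsilon S/2.$$
This bound on $\eta$ holds when
$$B\ge(2M_2M_3/\varepsilon)^{1/\kappa},\qquad K=N\lceil\log_2(2M_2M_3/\varepsilon)\rceil.$$
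Both numbers can be taken moderate, because $\kappa$ depends only on $D$. We set $k_2=K+1$. ■

A vector or a number is in *exponential form* if it is given as a sum of terms $2^kv$, with $v$ rational and the integer $k$ written in binary.

**Theorem 4.1** *Consider Problem (4.1) with rational data of fixed degree, $X\ne\emptyset$ and $p_1,p_2,q\ge\delta>0$ on $X$. Let $0<\varepsilon<1$.*

*i) One can decide in polynomial time whether $S$ is finite.*

*ii) If $S$ is finite and a Slater margin is part of the input, one can compute $\bar x\in X$ and $\lambda$, in exponential form, such that*
$$(1-\varepsilon)S\le\lambda\le\frac{p_1(\bar x)p_2(\bar x)}{q(\bar x)}\le S.$$

*iii) If $S$ is finite, then without any constraint qualification one can compute $\bar x$ and $\lambda$, in exponential form, such that*
$$g_i(\bar x)\le\varepsilon\quad(i\in I),\qquad(1-\varepsilon)S\le\lambda\le\frac{p_1(\bar x)p_2(\bar x)}{\max\{q(\bar x),\delta\}}.$$

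*In ii) and iii) the time is polynomial in $L$ and $1/\varepsilon$. If $p_2$ is constant, it is polynomial in $L$ and $\log(1/\varepsilon)$.*

**Proof.** i) By the discussion of (4.2) and Lemma 4.1, $S$ is finite exactly when $a$ and $c$ are constant along $V$ and $\omega\le1$.

ii) A margin $\mu$ for (4.1) gives the margin $\min\{\mu,\frac12\}$ for (4.2): take $\alpha_j=3/2$ and $\beta=q(x^\circ)+1$. The margin is preserved by the reduction. We may assume that $1/\varepsilon\ge2$ is an integer. For $k\in\{k_1,k_2\}$ put
$$\tilde a(y)=2^{-\lfloor ke'\rfloor}a(\Lambda_ky),\qquad\tilde c(y)=2^{-\lfloor ke''\rfloor}c(\Lambda_ky),\qquad\tilde\ell(y)=2^{-k}\ell(\Lambda_ky).$$
These functions have moderate coefficients, and
$$f(\Lambda_ky)=2^{k'}\tilde a(y)\tilde c(y)/\tilde\ell(y),\qquad k'=\lfloor ke'\rfloor+\lfloor ke''\rfloor-k.$$

Let $k$ and $x^*$ be as in Lemma 4.3, and let $y^*=\Lambda_k^{-1}x^*$. At $y^*$ the three functions are positive and at most $M$. Moreover $\tilde\ell\ge1/M$, and $\tilde a\tilde c/\tilde\ell\ge1/M$ by (4.3). Thus all three values lie in $[1/B,B]$, for a known moderate $B\ge4$. Put $\rho_1^*=\tilde a(y^*)/\tilde\ell(y^*)$ and $\rho_2^*=\tilde c(y^*)$.

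Consider the grid of numbers $2^j(1+l\varepsilon)\in[B^{-3},B^3]$, with $j,l$ integers and $0\le l<1/\varepsilon$. For grid points $\rho_1,\rho_2$, apply Lemma 4.2 with
$$\psi_1=\rho_1\tilde\ell-\tilde a,\qquad\psi_2=\rho_2-\tilde c,\qquad\xi=\varepsilon/B.$$
A success gives a feasible point at which $f\ge\lambda:=2^{k'}\rho_1\rho_2$. The test must succeed when $\rho_l\le(1-\varepsilon)\rho_l^*$ for $l=1,2$.

For each $\rho_2$ for which the smallest $\rho_1$ succeeds, use bisection to find a successful $\rho_1$ which is the last grid point or is followed by a failure. Do this for both values of $k$ and keep the largest $\lambda$. Each interval $[(1-\varepsilon)^2\rho_l^*,(1-\varepsilon)\rho_l^*]$ contains a grid point, so
$$\lambda\ge(1-\varepsilon)^4f(x^*)\ge(1-\varepsilon)^5S.$$
Replacing $\varepsilon$ by $\varepsilon/5$ gives the stated accuracy. The grid has $O(\varepsilon^{-1}\log B)$ points. If $c\equiv1$, we take $\rho_2=1$ and $\psi_2=\psi_1$, and only two bisections are needed.

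It remains to restore the deleted constraints. We use (2.3) for the rounds in reverse order. If the current point has norm at most $2^K$, with $K\ge0$, then all $g_i$ are at most $M2^{DK}$ there, and a step of length $2^{DK+\lceil\log_2M\rceil}$ suffices. There are at most $|I|$ rounds, so the exponents keep polynomial bit length. These steps do not change $f$.

iii) Form the system (4.2), and in it replace each original constraint $g_i$ by $g_i-\varepsilon$. Any point of the original region now provides the Slater margin $\min\{\varepsilon,\frac12\}$. The supremum does not decrease. It remains finite, because the criterion in i) does not depend on the constant terms. The proof of ii) applies to this system, and its output satisfies $1\le\alpha_j\le p_j(\bar x)$ and $\beta\ge\max\{q(\bar x),1\}$. Undoing the scaling gives the assertion. ■

The classical example of Khachiyan (see [11]) shows why the output is written in exponential form.

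**Example 4.1** *Let $X=\{x:x_1\ge2,\ x_{j+1}\ge x_j^2\ \ (1\le j<n)\}$ and $f(x)=1/x_n$. Then $S=2^{-2^{n-1}}$, and every feasible point needs exponentially many binary digits. The weights are $w_j=2^{j-n}$. For $t=2^{2^{n-1}}$, the rescaled region $t^{-w}X$ is $\{y:y_1\ge1,\ y_{j+1}\ge y_j^2\}$.*

### 4.1 Particular cases

We return to numerators which may change sign. The first corollary covers the three kinds of numerator studied in [3].

**Corollary 4.1** *For rational data of fixed degree, finiteness of the supremum in Problem (3.1) can be decided in polynomial time in each of the following cases:*

*i) $X\ne\emptyset$ and $p$ is concave;*

*ii) $X$ has interior points, $b^Td>0$ for every nonzero recession direction $d$ of $X$, and $p$ is convex or is a product of two affine functions.*

**Proof.** i) Add a variable $\alpha$ with $-\rho\le\alpha\le p(x)$, where $\rho>0$ is so large that the new region is nonempty. The supremum is finite exactly when $\alpha/\ell$ is bounded on this region. By Lemmas 2.2 and 2.3, this means that $\alpha$ is constant along the corresponding subspace $V$. This subspace can be computed without knowing $\rho$.

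ii) The elements of $K(I)$ are recession directions with $b^Td=0$. So the system is reduced, and $\|x\|=O(\ell(x))$ on $X$. A convex $p$ has an affine minorant, so $f$ is bounded below and Theorem 3.2 applies.

Let $p$ be a product of affine functions with linear parts $\varphi_1,\varphi_2$. For large $\rho$, both sets
$$X^\pm=\{x\in X:\ \pm\varphi_1(x)\ge-\rho,\ \ \pm\varphi_2(x)\ge-\rho\}$$
have interior points. On $X^\pm$ we have $(\rho\pm\varphi_1)(\rho\pm\varphi_2)\ge0$, so $f$ is bounded below there. On the rest of $X$ we have $\varphi_1\varphi_2\le0$, so $f$ is bounded above there. Hence the supremum is finite exactly when $f$ is bounded on both $X^+$ and $X^-$. Theorem 3.2 decides this without using $\rho$. ■

A constant numerator gives a result on ordinary convex programming.

**Corollary 4.2** *Let $g$ and the $g_i$ be convex polynomials of fixed degree with rational coefficients. Suppose that $X\neq\emptyset$, and let $g^*=\inf_Xg$ and $0<\varepsilon<1$. In time polynomial in $L$ and $\log(1/\varepsilon)$ one can decide whether $g^*$ is finite and, if it is, compute $\bar x$ in exponential form such that*
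$$g_i(\bar x)\le\varepsilon\quad(i\in I),\qquad g(\bar x)\le g^*+\varepsilon\max\{1,|g^*|\}.$$
*If a Slater margin is part of the input, one can require $\bar x\in X$.*

**Proof.** Finiteness is decided by Corollary 4.1 i), with $p=-g$ and $\ell\equiv1$.

Suppose that $-\infty<g^*<0$. On the nonempty region $\{(x,\alpha):x\in X,\ 0\le\alpha\le-g(x)\}$ the variable $\alpha$ is bounded. Lemmas 2.2 and 2.3, with $\ell\equiv1$ and $t=1$, give $\alpha\le M$. Therefore $g^*\ge-M$ whenever $g^*$ is finite.

Apply Theorem 4.1 with $p_1=p_2=1$, $q=g+M+1$, $\delta=1$ and accuracy $\varepsilon'=\varepsilon/(2M+4)$. We obtain $q(\bar x)\le(1+2\varepsilon')(g^*+M+1)$, which gives the required bound. ■

## References

[1] Bank B., Mandel R., (1988), *Parametric Integer Optimization*, Akademie-Verlag, Berlin.

[2] Belousov E.G., Klatte D., (2002), A Frank–Wolfe type theorem for convex polynomial programs, *Computational Optimization and Applications* **22** 37-48.

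[3] Cambini A., Carosi L., Martein L., (1999), On the supremum in fractional programming, Report 153, Department of Statistics and Applied Mathematics, University of Pisa.

[4] Caron R.J., Obuchowska W.T., (1995), An algorithm to determine boundedness of quadratically constrained convex quadratic programmes, *European Journal of Operational Research* **80** 431-438.

[5] Grötschel M., Lovász L., Schrijver A., (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

[6] Khachiyan L.G., (1984), Convexity and complexity in polynomial programming, in *Proceedings of the International Congress of Mathematicians (Warsaw, 1983)*, 1569-1577.

[7] Lara F., (2019), Quadratic fractional programming under asymptotic analysis, *Journal of Convex Analysis* **26** 15-32.

[8] Luo Z.-Q., Zhang S., (1999), On extensions of the Frank–Wolfe theorems, *Computational Optimization and Applications* **13** 87-110.

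[9] Mondal P., Netzer T., (2014), How fast do polynomials grow on semialgebraic sets?, *Journal of Algebra* **413** 320-344.

[10] Murty K.G., Kabadi S.N., (1987), Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming* **39** 117-129.

[11] Pataki G., Touzov A., (2021), How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041.

[12] Schulz H., (1991), Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana University Mathematics Journal* **40** 1267-1275.

[13] Slot L., Steurer D., Wiedmer M., (2025), Hesse's Redemption: efficient convex polynomial programming, arXiv:2511.03440.

[14] Wang T., Pang J.-S., (1994), Global error bounds for convex quadratic inequality systems, *Optimization* **31** 1-12.
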